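# The Redundancy Needed for Complete Fault Tolerance of Threshold Nets on Random Tasks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The number of hidden units that a feedforward net of threshold units needs in order to tolerate any $t$ stuck-at faults is determined for a random classification task. The task has $\alpha d$ Gaussian patterns in $d$ dimensions with random binary labels, where $\alpha\to\infty$ and $d\ge\alpha^5$. The inputs feed only the first hidden layer, and the rest of the topology is arbitrary. For $t\le\alpha^{1/2-\varepsilon}$, the minimum number of hidden units is, with high probability,

$$(1+o(1))\,\frac{\alpha}{\log_2\big(\alpha/(t+1)^2\big)}.$$

In this setting, tolerating $\alpha^\theta$ faults with $\theta<1/2$ therefore costs a limiting redundancy of exactly $1/(1-2\theta)$. Tolerance of all single faults is asymptotically free. The hardware that Triple Modular Redundancy (TMR) spends on one fault suffices for $\alpha^{1/3-o(1)}$ faults. For $\sqrt\alpha\le t\le\alpha$, the minimum is $t\sqrt\alpha$ up to powers of $\log\alpha$, and the redundancy is unbounded.

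The nets that attain these bounds add up the votes of small parity modules and contain no separate voter. Their existence is proved, but no efficient training algorithm is given. The lower bounds hold even if only first-layer units can fail.

## I Introduction

A neural net spreads its computation over many units, so one may hope that it can be protected against faults more cheaply than a logic circuit. Testing this hope requires comparing the smallest net that performs a task despite faults with the smallest net that performs it at all.

Phatak and Koren [1] studied this question for stuck-at faults. They proved that replicating the hidden units of a net with an essential output link cannot mask all single faults with fewer than three copies. From this bound and from simulations, they concluded that TMR is the best route to complete fault tolerance for most nets. Their proof concerns copies of a given net. It does not cover nets designed for fault tolerance from the start.

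Neti et al. [2] imposed fault tolerance as a constraint during training. Tchernev et al. [3] studied the size of fault tolerant encoder nets. El Mhamdi and Guerraoui [4] bounded the output error caused by failing neurons. Dutta et al. [5] and Zlokapa et al. [6] protected nets with error correcting codes, and Anshu et al. [7] protected general circuits against adversarial errors. McCourt et al. [8] conjectured from experiments that large trained nets keep a constant fraction of their capacity under random faults. The results closest in spirit to ours are those of Kirienko [9] and Uhlig [10]. They showed that self-correction is asymptotically free for almost all Boolean functions, in circuits of bounded fan-in with some reliable gates.

The size of fault-free nets has usually been studied on randomly labelled patterns, beginning with Cover [11]. Let $\alpha$ be the number of patterns per input. Baum [12] showed that about $\alpha$ hidden units suffice. The counting argument of Mitchison and Durbin [13] shows that about $\alpha/\log_2\alpha$ are necessary, and the replica calculation of Barkai et al. [14] predicts the corresponding capacity for parity machines. For a single hidden layer with bounded output weights, margin bounds [15] force about $t\sqrt\alpha$ units for a margin of $t$. To our knowledge, the dependence of the optimal size on the number of faults has not been determined.

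This paper determines it for Gaussian patterns in dimension $d\ge\alpha^5$ and for threshold nets whose inputs feed only the first hidden layer. Let $K_t$ be the least number of hidden units that tolerates $t=\alpha^{\theta+o(1)}\le\alpha$ faults. We prove that, as $\alpha\to\infty$,

$$\frac{K_t}{K_0}\;\longrightarrow\;\begin{cases}\dfrac1{1-2\theta}, & 0\le\theta<\tfrac12,\\[2mm] \infty, & \theta\ge\tfrac12,\end{cases}\tag{1}$$

in probability. Modular redundancy spends a factor $2t+1$ instead. Thus the theorem of [1] stands, but the conclusion drawn from it fails for large random tasks.

The following picture motivates (1). A weight set to precision $\delta$ stores $\log_2(1/\delta)$ bits. Perturbing all weights at this scale flips about $\delta K$ of the $K$ units on each pattern. If these flips add up like a random walk, they do the damage of only $\sqrt{\delta K}$ faults. A net that tolerates $t$ faults should then gain nothing from precision finer than $t^2/K$. The main difficulty is to prove this for arbitrarily correlated units and an arbitrary net above them.

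Section II describes the model. Section III constructs the nets, and Section IV proves the lower bounds. Section V combines them into the main result, Theorem 4. Conclusions follow, and the lemmas are proved in the appendix.

## II Topology and Fault Model

**(a) Topology :** A unit outputs $\operatorname{sgn}(\sum_j w_jo_j-bias)$, where $\operatorname{sgn}z=1$ for $z>0$ and $\operatorname{sgn}z=-1$ otherwise. The argument is called its resultant input. A net has $d$ real inputs, some hidden units and one output unit.

A *first-layer* unit is a hidden unit fed only by inputs. A net is *standard* if the inputs feed first-layer units only. Its other units may be connected in any acyclic way. Multilayer perceptrons of every depth are standard, while Cascade Correlation nets are not.

**(b) Fault Model :** Let $W$ be the largest magnitude of a parameter, raised if necessary so that a bias of $\pm W$ saturates any hidden unit on the training patterns. Two kinds of faults are considered.

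* A *narrow* fault holds the output of one first-layer unit at $+1$ or $-1$.
* A *broad* fault lets one hidden unit output any value in $[-1,1]$, or replaces one weight or the bias of the output unit by any value in $[-W,W]$.

A net *tolerates $t$ faults* if it classifies every training pattern correctly under every set of at most $t$ faults. Our constructions tolerate broad faults, and our lower bounds use only narrow faults. The results therefore hold for every model in between. This includes the model of [1], in which weights stick at $0$ or $\pm W$ and biases stick at $\pm W$.

**(c) Task :** The patterns $x_1,\dots,x_P$ are independent $N(0,I_d)$ vectors, and the labels $y_i$ are independent uniform signs. The least number of hidden units in a standard net that tolerates $t$ faults is denoted by $K_t$. Put $\alpha=P/d$ and $\ell=\ln\alpha$. Except in Theorem 5, we assume throughout that

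$$\alpha\to\infty,\qquad d\ge\alpha^5,\qquad 0\le t\le\alpha.\tag{2}$$

This includes the classical limit in which $d\to\infty$ first. The abbreviation w.h.p. means with probability tending to 1. The letters $c$ and $C$ denote positive absolute constants.

Two published results are used. First, affine threshold functions on $\mathbb R^{D-1}$ produce at most $(eN/D)^D$ labellings of $N\ge D$ points [11]. Second, suppose a function of $N$ independent variables changes by at most 1 when one variable changes. Then it exceeds its mean by $u$, or falls short of it by $u$, each with probability at most $e^{-2u^2/N}$ [16]. Standard Gaussian tail and norm estimates can be found in [17].

## III A Procedure to Build a Fault Tolerant Net

The net consists of $G$ modules, each computing the parity of $m+1$ first-layer units. Parity lets a module exploit weights of precision about $1/m$. Summation limits the damage from a faulty module to one vote. The procedure has a further parameter $\kappa\in(0,1)$.

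**Step 1.** Reserve $G(m+1)$ of the inputs and call them $\xi_{gj}$, with $1\le g\le G$ and $0\le j\le m$. Let $x'\in\mathbb R^n$ consist of the remaining inputs. Module $g$ is specified by an $m\times n$ matrix $V_g$ with rows $v_{gj}$, and it casts the vote

$$\chi_g(x)=\operatorname{sgn}(\xi_{g0})\prod_{j=1}^m\operatorname{sgn}(\xi_{gj}+v_{gj}\cdot x').$$

The factors are first-layer units. Their product takes at most $3b$ more units, where $b=\lceil\sqrt m\rceil$, as in [18]. Let $N$ be the number of negative factors. At most $b$ units test whether $N\ge 2b,4b,\dots$, after which $N\bmod 2b$ is an affine function of the available outputs. Then $2b-1$ units compare this remainder with $1,\dots,2b-1$. One last unit obtains the parity from their alternating sum.

**Step 2.** Link every vote to the output unit with weight 1, and set the output bias to 0. Call pattern $i$ *bad* if $y_i\sum_g\chi_g(x_i)\le\kappa\sqrt G$. Choose $V_1,\dots,V_G$ to minimize the number $B$ of bad patterns.

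**Step 3.** If $B\le d/2$, repair the bad patterns with Baum's slabs [12]. Almost surely the patterns are in general position. Hence for each label $y$ there is an affine function $a$ that vanishes on the bad patterns with label $y$ and on no other pattern. For small $h>0$, the difference $\operatorname{sgn}(a+h)-\operatorname{sgn}(a-h)$ equals 2 on these patterns and 0 on the others. Add $G$ copies of this difference, multiplied by $y$, to the output sum. This takes at most $4G$ units in all.

**Step 4.** If more protection is needed, replicate all hidden units and their links to the output, as in [1].

Define the *margin* as the minimum over $i$ of $y_i$ times the resultant input of the output unit. After Step 3 it exceeds $\kappa\sqrt G$. Step 4 multiplies it by the number of copies.

Scale down the parameters of the hidden units so that $W=1$. Any broad fault then affects one term of the output sum and changes it by at most 2. Therefore **a margin greater than $2t$ gives tolerance of $t$ faults**. The same nets work with sigmoids of sufficiently high gain, once ties are removed and the output weights are scaled to $\pm W$. In that case fault-free terms approach their threshold values, and faulty terms obey the same bounds.

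**Theorem 1 :** *Fix $0<\varepsilon\le1/10$. There are $\kappa>0$ and $G_0$, depending only on $\varepsilon$, with the following property. Assume (2) and*

$$G\ge G_0,\qquad m\ge\ell^4,\qquad Gm\le\alpha,\qquad Gm\log_2(m/\ell^3)\ge(1+6\varepsilon)\alpha.\tag{3}$$

*Then w.h.p. Steps 1–3 yield a standard net with at most $G(m+4\sqrt m)$ hidden units and margin greater than $\kappa\sqrt G$.*

The proof is a second moment calculation of the kind used for superposition codes [19], followed by a concentration step as in [20]. It needs one lemma.

Let $\pi_0$ be the law of an $m\times n$ matrix with independent $N(0,1/(4\ell^2n))$ entries, conditioned on every row having norm at most $1/\ell$. Two matrices $V,V'$ placed in the same module give two votes. Let $\rho(x')$ be the conditional expectation of their product given $x'$. Call the pair *far* if $E|\rho|\le\alpha^{-10}$, and *near* otherwise.

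**Lemma 1 :** *Under (2) and (3), two independent draws from $\pi_0$ are near with probability $\nu\le(\ell^3/m)^{(1-2\varepsilon)md}$.*

**Proof of Theorem 1 :** The unit count follows from Steps 1 and 3. It remains to show that $B\le d/2$ w.h.p.

**[I]** For $s\in\{\pm1\}^G$, let $\psi(s)$ be the indicator of $\sum_gs_g>\kappa\sqrt G$, and let $p$ be its mean. Let $\omega_k$ be the sum of its squared Fourier–Walsh coefficients of degree $k$, so that $\omega_0=p^2$.

Compare $\psi$ with $(1+\mathrm{Maj})/2$, where $\mathrm{Maj}$ is the majority function with value 0 on ties. Their squared $L^2$ distance is $O(\kappa+G^{-1/2})$. The function $\mathrm{Maj}$ is odd, and its degree one weight is $(E|\sum_g s_g|)^2/G\to2/\pi$. Hence, as $\kappa\to0$ and $G\to\infty$,

$$\omega_1/p^2\to2/\pi,\qquad \omega_2/p^2\to0,\qquad \sum_{k\ge3}\omega_k/p^2\to1-2/\pi.$$

For suitable $\kappa$ and $G_0$, and all $q\in[0,1]$, it follows that

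$$p^{-2}\sum_k\omega_kq^k\;\le\;1+\tfrac2\pi q+\left(1-\tfrac2\pi\right)q^3+\tfrac\varepsilon2q\;\le\;2^{(1+\varepsilon)q}.\tag{4}$$

To check the last inequality, put $D(q)=2^q-1-\frac2\pi q-(1-\frac2\pi)q^3$. Then $D(0)=D(1)=0$, $D'(0)>0$, and $D'''<0$ on $[0,1]$. So $D$ first increases and then decreases, and $D\ge0$. Finally, $2^q+\varepsilon q/2\le2^{(1+\varepsilon)q}$.

**[II]** Write $\chi=(\chi_1,\dots,\chi_G)$ and define

$$Z=\int\prod_{i=1}^P\psi\big(y_i\chi(x_i)\big)\,d\pi_0(V_1)\cdots d\pi_0(V_G).$$

Given $x'$, the votes are independent uniform signs, because of the reserved inputs. Thus $EZ=p^P$.

Now take two choices of all the matrices, with votes $\chi$ and $\chi'$. Given $x'$, the pairs $(\chi_g,\chi'_g)$ are independent, with correlations $\rho_g$. Put $q=G^{-1}\sum_g|\rho_g|$. Fourier expansion and Maclaurin's inequality give

$$E[\psi(y\chi)\psi(y\chi')\mid x']=\sum_S\hat\psi(S)^2\prod_{g\in S}\rho_g\le\sum_k\omega_kq^k.$$

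Suppose that $r$ modules hold near pairs. Then $q\le r/G+q'$, where $0\le q'\le1$ and $Eq'\le\alpha^{-10}$. By (4) and the inequality $4^{q'}\le1+3q'$,

$$E[\psi(y\chi)\psi(y\chi')]\le p^2\,2^{(1+\varepsilon)r/G}(1+3\alpha^{-10}).$$

Raise this to the power $P$ and integrate over both choices. The result is

$$\frac{EZ^2}{(EZ)^2}\le e^{3P\alpha^{-10}}\left(1+\nu\,2^{(1+\varepsilon)P/G}\right)^G.$$

Since $(1+6\varepsilon)(1-3\varepsilon)\ge1+\varepsilon$, Lemma 1 and (3) give $\nu2^{(1+\varepsilon)P/G}\le(\ell^3/m)^{\varepsilon md}\le e^{-d}$. Therefore

$$\Pr(B=0)\ge\Pr(Z>0)\ge\tfrac12e^{-3P\alpha^{-10}}.$$

**[III]** Replacing one labelled pattern changes $B$ by at most 1. Hence $\Pr(B=0)\le e^{-2(EB)^2/P}$. Comparing the two bounds gives $EB\le\sqrt P+2P\alpha^{-5}\le d/4$. By the same concentration inequality, $\Pr(B>d/2)\le e^{-d/(8\alpha)}\to0$. **Q. E. D.**

## IV Lower Bounds on Redundancy

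Consider standard nets with at most $K$ hidden units, where $1\le K\le\alpha^{3/2}$. By adding unconnected units, we may suppose that there are exactly $K$ first-layer units. The rest of the net computes a Boolean function $\varphi$ of their outputs $s\in\{\pm1\}^K$, using at most $K+1$ units. Each of these is a threshold function of at most $2K$ bits, so there are $2^{O(K^3)}$ possible functions $\varphi$. W.h.p. both labels occur, so only nonconstant $\varphi$ need be considered.

Using Hamming distance, define

$$F(s)=\varphi(s)\left(\operatorname{dist}\big(s,\{s':\varphi(s')\ne\varphi(s)\}\big)-\tfrac12\right).$$

Flipping one bit changes $F$ by at most 1, and $|F|\le K$. If the net tolerates $t$ narrow faults, then its first-layer outputs satisfy

$$y_iF(s(x_i))\ge t+\tfrac12\qquad\text{for all }i.\tag{5}$$

We next pass to a finite family. Put $\eta=\alpha^{-20}$. A *grid vector* is a point of $(\eta/\sqrt d)\mathbb Z^d$ with norm in $[1,2]$. By a volume comparison there are at most $(13/\eta)^d\le\alpha^{21d}$ of them. A *grid bias* is a multiple of $\eta$ of magnitude at most $5\sqrt d$.

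Let $\mathcal F$ consist of the functions

$$f(x)=E_\zeta\,F\big(\operatorname{sgn}(Ax-b+\zeta)\big).$$

Here the $K$ rows $a_j$ of $A$ are grid vectors, the $b_j$ are grid biases, and $F$ is as above. The $\zeta_j$ are independent and uniform on $[-\sqrt\eta,\sqrt\eta]$.

By *side data* we mean $b$, $F$, and the Gram matrix of a list of $O(K\ell)$ grid vectors. The entries of such a matrix are multiples of $\eta^2/d$ of magnitude at most 4. Since $K\le\alpha^{3/2}$ and $d\ge\alpha^5$, the side data take only $e^{o(d)}$ values. In particular,

$$\ln|\mathcal F|\le22Kd\ell.\tag{6}$$

**Lemma 2 :** *W.h.p., for every standard net with at most $K$ hidden units that tolerates $t$ narrow faults, there is an $f\in\mathcal F$ such that*

* *$y_if(x_i)\ge t+\frac12$ for all but $4Kd$ patterns, and*
* *$\sum_iy_if(x_i)\ge(t+\frac12)P-4Kd$.*

The next lemma is the central estimate. It makes the random walk picture of the introduction precise, with no assumption on the angles between the weight vectors.

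**Lemma 3 :** *For $0<\delta\le1$ there is a family $\mathcal G$ of functions on $\mathbb R^d$ with*

$$\ln|\mathcal G|\le Kd\big(\ln(1/\delta)+3\big),$$

*such that every $f\in\mathcal F$ has a $g_f\in\mathcal G$ with $E(f(x)-g_f(x))^2\le2\delta K$ for $x\sim N(0,I_d)$.*

**Theorem 2 :** *Assume (2), fix $0<\varepsilon<1/2$, and let $t\le\alpha^{1/2-\varepsilon}$. W.h.p., every standard net that tolerates $t$ narrow faults has more than*

$$(1-\varepsilon)\,\frac{\alpha}{\log_2\big(\alpha/(t+1)^2\big)}$$

*hidden units.*

**Proof :** Let $K$ be the integer part of this expression, so that $K=\Theta_\varepsilon(\alpha/\ell)$. Put $T=t+\frac12$. Choose $0<\beta<1/4$ with $H(2\beta)<\varepsilon/2$, where $H$ is the binary entropy. Apply Lemma 3 with $\delta=T^2/(\Lambda K)$, where $\Lambda$ is a large constant. For large $\alpha$ we have $\delta\le1$, and

$$\log_2|\mathcal G|\le(1-\varepsilon+o(1))P.\tag{7}$$

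For each $f$, Chebyshev's inequality gives $\Pr(|f-g_f|\ge T)\le2/\Lambda$. The probability that some $f\in\mathcal F$ has $|f-g_f|\ge T$ on $\beta P$ or more patterns is therefore at most $|\mathcal F|\,2^P(2/\Lambda)^{\beta P}$. By (6), $\ln|\mathcal F|=O_\varepsilon(P)$. So this probability tends to 0 if $\Lambda$ is large enough in terms of $\varepsilon$.

Outside this event and the exceptional event of Lemma 2, a tolerant net yields a $g\in\mathcal G$ with $y_ig(x_i)>0$ for all but $\beta P+4Kd\le2\beta P$ patterns. But the labels are independent of the patterns, and $\mathcal G$ is fixed. By (7), such a $g$ exists with probability at most

$$|\mathcal G|\,2^{-(1-H(2\beta))P}\to0.$$

**Q. E. D.**

When $t$ exceeds $\sqrt\alpha$, a mean square approximation is too weak. The following lemma supplies Gaussian tails at the price of logarithmic factors.

**Lemma 4 :** *For $1\le\lambda\le K$ there is a family of at most $\exp(CKd\ell^2/\lambda)$ functions that contains, for every $f\in\mathcal F$, a function $g_\lambda$ with*

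$$E\,e^{s(f(x)-g_\lambda(x))}\le e^{25s^2\lambda K\ell}\qquad\text{for all real }s.$$

*For $\lambda=K$ one may take the constant $g_K=Ef$.*

**Theorem 3 :** *Assume (2). W.h.p., every standard net that tolerates $t$ narrow faults has at least $c\,t\sqrt\alpha/\ell^{5/2}$ hidden units.*

**Proof :** We use Dudley's chaining method [17]. Let $\lambda$ run through $K,K/2,K/4,\dots$, down to the last value that is at least 1. Write $f-g_K$ as a sum of $O(\ell)$ increments $h_\lambda=g_{\lambda/2}-g_\lambda$, with $f$ in place of $g_{\lambda/2}$ in the last one.

By Lemma 4 and (6), at most $\exp(CKd\ell^2/\lambda)$ different increments occur at level $\lambda$. By the Cauchy–Schwarz inequality, each satisfies $Ee^{sh_\lambda}\le e^{100s^2\lambda K\ell}$ for all real $s$. Hence

$$\Pr\Big(\sum_iy_ih_\lambda(x_i)>u\Big)\le\exp\Big(-\frac{u^2}{400\lambda K\ell P}\Big).$$

Take $u=C'K\sqrt{Pd}\,\ell^{3/2}$ with a large constant $C'$. A union bound shows that, with probability at least $1-e^{-d}$, no increment at this level has a sum above $u$. Also $|\sum_iy_ig_K|\le K|\sum_i y_i|\le K\sqrt{Pd}$ w.h.p. Adding the levels, we find that w.h.p.

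$$\sum_iy_if(x_i)\le CK\sqrt{Pd}\,\ell^{5/2}\qquad\text{for all }f\in\mathcal F.$$

By Lemma 2, a tolerant net with at most $K$ hidden units then forces $t\le CK\ell^{5/2}/\sqrt\alpha$. For small $c$, this fails at $K=\lfloor ct\sqrt\alpha/\ell^{5/2}\rfloor\le\alpha^{3/2}$. If this integer is 0, it suffices to note that a standard net without hidden units is constant. **Q. E. D.**

Both proofs place faults in the first layer only. Perfectly reliable voters or decoders above that layer would not change the bounds.

## V Analytical Results on Random and Canonical Problems

We can now state the main result.

**Theorem 4 :** *Consider standard threshold nets on the random task of Section II, under (2), with narrow faults, broad faults, or any model in between.*

*(i) If $t\le\alpha^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$, then w.h.p.*

$$K_t=(1+o(1))\,\frac{\alpha}{\log_2\big(\alpha/(t+1)^2\big)}.$$

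*(ii) If $\sqrt\alpha\le t\le\alpha$, then w.h.p.*

$$c\,t\sqrt\alpha\,\ell^{-5/2}\le K_t\le C\,t\sqrt\alpha\,\ell^2.$$

**Proof :** The lower bounds follow from Theorem 2, applied with arbitrarily small $\varepsilon$, and from Theorem 3.

For the upper bound in (i), put $L=\log_2(\alpha/(t+1)^2)$. Apply Theorem 1 with an arbitrarily small $\varepsilon'$ and with

$$G=\max\{G_0,\lceil(2t/\kappa)^2\rceil\},\qquad m=\left\lceil\frac{(1+7\varepsilon')\alpha}{GL}\right\rceil.$$

Here $G=\Theta_{\varepsilon'}((t+1)^2)$. So for large $\alpha$ we have $m\ge\alpha^\varepsilon$ and $\log_2(m/\ell^3)=(1-o(1))L$, and (3) holds. The net has margin greater than $2t$, and it has at most $(1+7\varepsilon'+o(1))\alpha/L$ hidden units.

For (ii), apply Theorem 1 with $\varepsilon=1/10$, $m=\lceil\ell^4\rceil$ and $G=\lfloor\alpha/m\rfloor$. This gives at most $2\alpha$ hidden units and a margin of at least $c\sqrt\alpha/\ell^2$. Step 4, with $O(t\ell^2/\sqrt\alpha)$ copies, raises the margin above $2t$. **Q. E. D.**

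**Corollary :** *In the setting of Theorem 4, the redundancy $K_t/K_0$ obeys (1). In particular, it tends to 1 for every fixed $t$. For $t=\alpha^{\theta+o(1)}$ with $1/2\le\theta\le1$, it equals $\alpha^{\theta-1/2+o(1)}$ w.h.p. These statements remain true if $K_0$ is minimized over all feedforward threshold nets, standard or not.*

**Proof :** The first three statements follow from Theorem 4 and the monotonicity of $K_t$ in $t$. For the last, take any feedforward topology with $K\le\alpha$ hidden units. Each unit sees at most $d+K$ variables. Counting unit by unit, as in [13], all such nets together produce at most $(e\alpha)^{(K+1)(d+K+1)}$ labellings. A random labelling thus requires $K\ge(1-o(1))\alpha/\log_2\alpha$ w.h.p., which matches Theorem 4(i) at $t=0$. **Q. E. D.**

Since $K_0=\alpha^{1-o(1)}$, the trade-off can be read directly in terms of the fault-free size.

| Faults tolerated | Limiting optimal redundancy | Modular redundancy |
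|---|---|---|
| $1$ | $1$ | $3$ |
| $K_0^{1/4}$ | $2$ | $2K_0^{1/4}+1$ |
| $K_0^{1/3}$ | $3$ | $2K_0^{1/3}+1$ |
| $K_0^{1/2}$ | $\infty$ | $2K_0^{1/2}+1$ |

Some assumption on the patterns is necessary. The following elementary example shows that general position is not enough, and that the TMR barrier does hold for certain tasks.

**Theorem 5 :** *Let $d$ be even, let $\alpha$ be a positive integer, and let $P=\alpha d$. For the patterns $x_i=(i,i^2,\dots,i^d)$ with labels $y_i=(-1)^i$, standard threshold nets satisfy $K_t/K_0\ge(2t+1)(1-1/P)$.*

**Proof :** Resultant inputs of first-layer units are polynomials in $i$ of degree at most $d$. The polynomial $-\prod_{k=1}^{d/2}((i-i_k)^2-\frac14)$ is positive at exactly $d/2$ chosen integers $i_k$. An OR of $\alpha$ such units solves the task, so $K_0\le\alpha$.

In a net that tolerates $t$ faults, consecutive patterns must differ in at least $2t+1$ first-layer outputs. Otherwise, $t$ faults on each side would make them indistinguishable. Each unit changes its output at most $d$ times along the sequence. Hence $dK_t\ge(2t+1)(P-1)$. **Q. E. D.**

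## VI Conclusion

The redundancy needed for complete fault tolerance was determined for standard threshold nets on large random Gaussian tasks with $d\ge\alpha^5$. Below $\sqrt\alpha$ faults, protection costs precision in the weights, and $\alpha^\theta$ faults require a factor $1/(1-2\theta)$. Above $\sqrt\alpha$ faults, replication is optimal up to logarithmic factors, provided that the replicated net already has a large margin. In both regimes, the only masking mechanism needed is the weighted sum at the output, which is the mechanism proposed in [1].

The results are asymptotic, and they concern correctness on the training patterns. The lower bounds for $t>0$ have not been matched to the constructions for nets whose inputs also feed later layers, and no lower bound is claimed for unsaturated sigmoids. It also remains open to close the logarithmic gap in Theorem 4(ii), and to find the weights of Step 2 efficiently.

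## VII Appendix

**Proof of Lemma 1 :** Put $z_j=v_j\cdot x'$ and $z'_j=v'_j\cdot x'$, and let $\Phi$ be the normal distribution function. Averaging over the reserved inputs gives

$$\rho=\prod_{j=1}^m\big(1-2|\Phi(z_j)-\Phi(z'_j)|\big).$$

Except with probability $4me^{-\ell^2/8}$, all $z_j$ and $z'_j$ lie in $[-\frac12,\frac12]$. In that case $0\le\rho\le\exp(-\frac12\sum_j|z_j-z'_j|)$.

Let $h_j\le1$ be the distance of row $j$ of $V-V'$ from the span of the earlier rows. Given the earlier differences, $z_j-z'_j$ is Gaussian with standard deviation $h_j$. Its magnitude is therefore at least $h_j/2$ with conditional probability at least $1/2$. So the conditional mean of $e^{-|z_j-z'_j|/2}$ is at most $1-h_j/10$. It follows that

$$E|\rho|\le e^{-\sum_jh_j/10}+4me^{-\ell^2/8}.$$

For large $\alpha$, a near pair must thus have $\sum_jh_j<\ell^2$. Then at least $(1-\varepsilon)m$ of the $h_j$ are at most $a=\ell^2/(\varepsilon m)$.

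Dropping the conditioning in $\pi_0$ costs a factor of at most 4. Without it, the $h_j$ are independent, and $2\ell^2nh_j^2$ is chi-squared with $k=n-j+1\ge n-m\ge n/2$ degrees of freedom. The bound $\Pr(\chi^2_k\le uk)\le(eu)^{k/2}$ gives $\Pr(h_j\le a)\le(4\ell a)^{n-m}$, because $4\ell a<1$. Hence

$$\nu\le4\cdot2^m\Big(\frac{4\ell^3}{\varepsilon m}\Big)^{(1-\varepsilon)m(n-m)}.$$

The claim follows, since $n-m=(1-o(1))d$ and $m/\ell^3\to\infty$. **Q. E. D.**

**Proof of Lemma 2 :** W.h.p., all $|x_i|\le2\sqrt d$, and the matrix of patterns has operator norm at most $2\sqrt P$.

Fix a grid vector $a$ and a grid bias $b$. Then $\Pr(|a\cdot x-b|\le\sqrt\eta)\le\alpha^{-10}$. The probability that $3d$ patterns lie in this slab is at most $\binom P{3d}\alpha^{-30d}\le\alpha^{-27d}$. There are at most $\alpha^{22d}$ such slabs, so w.h.p. each contains fewer than $3d$ patterns.

Now take any first-layer unit. Without changing its outputs on the patterns, we may assume that its weight vector $w$ has norm $3/2$ and that its bias has magnitude at most $4\sqrt d$. Round these to a grid pair $(a,b)$, moving each by at most $\eta/2$. Then $\sum_i((w-a)\cdot x_i)^2\le\eta^2P$. So at most $4\eta P\le d$ patterns have $|(w-a)\cdot x_i|>\sqrt\eta/2$.

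Apart from at most $4d$ patterns, therefore, $\operatorname{sgn}(a\cdot x_i-b+\zeta)$ equals the unit's output for every $|\zeta|\le\sqrt\eta$. Round all $K$ units in this way. There are at most $4Kd$ exceptional pairs of a unit and a pattern, and each changes $f(x_i)$ by at most 1. Both claims now follow from (5). **Q. E. D.**

Lemmas 3 and 4 share the following estimate.

**Lemma 5 :** *Let $f\in\mathcal F$, and let the random vector $O$ be jointly Gaussian with $x\sim N(0,I_d)$. Write $\operatorname{Cov}(Ax\mid O)=RR^T$, where $R$ has rows $r_j$ of norms $\sigma_j$. Then $f(x)-E[f\mid O]$ has the law of a stochastic integral $\int_0^1\gamma_\tau\cdot dB_\tau$ with respect to a standard Brownian motion, and*

$$|\gamma_\tau|\le\max_{|u|=1}\sum_{j:\,\sigma_j>0}|r_j\cdot u|\,p_j(\tau).$$

*The random variables $p_j(\tau)\ge0$ satisfy*

$$p_j(\tau)\le\frac1{\sigma_j\sqrt{2\pi(1-\tau)}},\qquad p_j(\tau)\le\frac1{2\sqrt\eta},\qquad Ep_j(\tau)\le\frac1{\sqrt{2\pi}}.\tag{8}$$

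**Proof :** Represent $Ax$ as $\mu+RB_1$, where $\mu=E[Ax\mid O]$ and $B$ is a Brownian motion independent of $O$. For fixed $\mu$, put

$$U(\tau,z)=E\,F\big(\operatorname{sgn}(\mu-b+\zeta+Rz+R(B_1-B_\tau))\big).$$

This bounded function is continuous up to $\tau=1$ and solves the backward heat equation for $\tau<1$. Itô's formula gives the representation, with $\gamma_\tau=\nabla U(\tau,B_\tau)$.

Let $p_j(\tau)$ be the density at 0 of the $j$th argument of $\operatorname{sgn}$, conditional on $O$ and $B_\tau$. Moving $z$ from $B_\tau$ by $hu$ changes the $j$th sign with probability $|h|\,|r_j\cdot u|\,p_j(\tau)+o(h)$. The function $F$ changes by at most the number of changed signs. This proves the bound on $\gamma_\tau$.

Conditionally, the $j$th argument is the sum of $\zeta_j$ and an independent Gaussian of variance $(1-\tau)\sigma_j^2$. This gives the first two bounds in (8). Finally, $Ep_j(\tau)$ is the density at 0 of $a_j\cdot x-b_j+\zeta_j$, and $|a_j|\ge1$. This gives the third. **Q. E. D.**

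**Proof of Lemma 3 :** A common precision for all units does not suffice, since nearly parallel units flip together. Each unit is given its own precision by a minimization modelled on Lewis weights [21].

**[I] Choice of precisions.** Fix the Gram matrix $Q=AA^T$. Among positive diagonal matrices $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_K)$, choose one that minimizes

$$J(\Delta)=\tfrac12\ln\det(I+\Delta^{-1}Q\Delta^{-1})+\sum_j\frac{\delta_j^2}{2\delta^2}.$$

A minimizer exists, because $J\to\infty$ when any $\delta_j$ tends to $0$ or $\infty$. The choice depends only on $Q$.

Put $M=\Delta^{-1}A$ and $\Sigma=A(I+M^TM)^{-1}A^T$. The derivative of $J$ with respect to $\ln\delta_j$ is $-\Sigma_{jj}/\delta_j^2+\delta_j^2/\delta^2$. Also $M(I+M^TM)^{-1}M^T\preceq I$. Therefore

$$\Sigma_{jj}=\delta_j^4/\delta^2,\qquad\Sigma\preceq\Delta^2.\tag{9}$$

Comparison with $J(\delta I)$ and Hadamard's inequality give

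$$\tfrac12\ln\det(I+MM^T)\le\tfrac K2\ln(1+4/\delta^2)+\tfrac K2.\tag{10}$$

**[II] Covering.** Consider all matrices $M$ that arise from grid matrices $A$ with this $Q$. Choose a maximal subset with pairwise distances greater than 1 in operator norm.

Let $\mathcal B$ be the operator norm unit ball of $K\times d$ matrices, and put $S=I+\Delta^{-1}Q\Delta^{-1}$. The balls of radius $1/2$ around the chosen matrices are disjoint. Each of their points $M'$ satisfies $M'M'^T\preceq2S$, and so lies in $(2S)^{1/2}\mathcal B$. By comparing volumes, the number of chosen matrices is at most

$$8^{Kd/2}(\det S)^{d/2}.\tag{11}$$

By maximality, every $M$ lies within distance 1 of a chosen matrix $\hat M=\Delta^{-1}\hat A$.

**[III] Approximation.** Let $O=\hat Ax+\Delta\xi$, where $\xi\sim N(0,I_K)$ is independent of $x$. Then

$$\hat\Sigma:=\operatorname{Cov}(Ax\mid O)=A(I+\hat M^T\hat M)^{-1}A^T.$$

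Since $\|M-\hat M\|\le1$, each of $I+M^TM$ and $I+\hat M^T\hat M$ is at most three times the other in the semidefinite order. So $\Sigma/3\preceq\hat\Sigma\preceq3\Sigma$. In the notation of Lemma 5, (9) gives

$$\|\Delta^{-1}R\|^2\le3,\qquad\sigma_j\ge\frac{\delta_j^2}{\sqrt3\,\delta}.$$

By the Cauchy–Schwarz inequality, $|\gamma_\tau|^2\le3\sum_j\delta_j^2p_j(\tau)^2$. The first and third bounds in (8) give $Ep_j(\tau)^2\le(2\pi\sigma_j\sqrt{1-\tau})^{-1}$. The Itô isometry now yields

$$E\big(f-E[f\mid O]\big)^2\le\frac3\pi\sum_j\frac{\delta_j^2}{\sigma_j}\le\frac{3\sqrt3}\pi\,\delta K\le2\delta K.$$

Define $g_f(x)$ by averaging $E[f\mid O]$ over $\xi$. By Jensen's inequality it obeys the same bound.

The function $g_f$ is determined by $\hat A$, $b$, $F$, and the joint Gram matrix of the rows of $A$ and $\hat A$. That is, it is determined by $\hat A$ and side data. By (10) and (11), the logarithm of the number of such functions is at most

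$$Kd\Big(\ln\frac1\delta+\frac{\ln5+1+\ln8}2\Big)+o(d)\le Kd\Big(\ln\frac1\delta+3\Big).$$

**Q. E. D.**

**Proof of Lemma 4 :** We condition on a few linear forms until the remaining correlations are weak. The idea is that of correlation rounding [22].

Given a list $w_1,\dots,w_k$ of grid vectors, let $r_j$ be the component of $a_j$ orthogonal to their span. Put $\sigma_j=|r_j|$ and $I=\{j:\sigma_j>\eta\}$. We claim that some list of length $k\le164K\ell/\lambda$ satisfies

$$\sum_{j\in I}(r_j\cdot u)^2/\sigma_j^2\le\lambda\qquad\text{for every unit vector }u.\tag{12}$$

Start with the empty list, which already works when $\lambda=K$. If (12) fails for some $u$, append a grid vector $w$ within $\eta$ of $3u/2$. The vector $(r_j\cdot w/\sigma_j)_{j\in I}$ has norm at least $\frac32\sqrt\lambda-\eta\sqrt K\ge\sqrt\lambda$. Since $|w|\le2$, appending $w$ multiplies the $\sigma_j^2$, $j\in I$, by factors $1-\epsilon_j$, where $0\le\epsilon_j\le1$ and $\sum_j\epsilon_j\ge\lambda/4$.

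The potential $\sum_j\ln\max\{\sigma_j^2,\eta^2/3\}$ therefore falls by at least $\lambda/4$. Its total range is at most $K\ln(12/\eta^2)\le41K\ell$. This proves the claim.

Let $O=(w_1\cdot x,\dots,w_k\cdot x)$ and $g_\lambda=E[f\mid O]$. This function is determined by the list and side data, so there are at most $\exp(CKd\ell^2/\lambda)$ possibilities.

Apply Lemma 5 with the rows $r_j$. For $j\in I$, use (12), the Cauchy–Schwarz inequality, (8) and $\sigma_j\le2$. The indices outside $I$ contribute at most $K\sqrt\eta\le1$. Thus

$$|\gamma_\tau|\le\sqrt{\lambda K\min\{(1-\tau)^{-1},\eta^{-1}\}}+1,$$

and so

$$\int_0^1|\gamma_\tau|^2d\tau\le2\lambda K(1+20\ell)+2\le50\lambda K\ell.$$

A continuous martingale that starts at 0 and has quadratic variation at most $v$ has moment generating function at most $e^{s^2v/2}$. **Q. E. D.**
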